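# Exact Partial Optimal Transport Bounds for Multi-Source Partial Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the sharp form of the target-loss bound of Naram et al. (2026) for multi-source partial domain adaptation (MSPDA). The new bound requires one partial optimal transport problem, covers nonmetric losses and arbitrary sample weights, and never exceeds the earlier bound when the same weights are used. On every dataset and for every hypothesis, some labeling of the target sample turns it into an equality. For the absolute loss, we also find its minimum over hypotheses, construct a Lipschitz classifier attaining it, and show that no learner has a better guarantee. The same minimum is attained by a rule that sees the unlabeled target points one at a time. This yields a PAC-Bayes bound with no complexity term for the classifier and a dimension-free remainder of optimal order.

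## 1 Introduction

A learner is often given several labeled datasets and asked to predict on an unlabeled one. In MSPDA, each source may cover only some of the target classes and may contain classes that the target lacks. A useful guarantee must therefore measure how much the sources, taken together, reveal about the target labels.

Naram et al. (2026) bound the empirical target loss by four terms: weighted source losses, partial Wasserstein distances between each source and the target, a total variation correction, and a noncomputable joint-error term. Some noncomputable term is unavoidable, because the target labels are not observed. It remains to determine how small the computable part can be, which classifier makes it smallest, and whether that classifier must pay a complexity penalty on new data.

We answer these questions using the fact that real-valued Lipschitz classifiers are closed under pointwise maxima and minima. Our contributions are the following.

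- We show that the smallest valid computable part is given by a single partial Wasserstein distance (Theorem 3.2). The resulting bound implies Theorem 3.2 of Naram et al. (2026), and it can equal zero when theirs is vacuous for all parameter choices.
- For the absolute loss, we determine the best guarantee of any learner on every dataset, and attain it with a Lipschitz classifier (Theorem 3.3).
- We attain the same value sequentially (Theorem 3.5). This removes the classifier from the Kullback–Leibler (KL) term of the generalization bound (Theorem 3.6).
- We reduce the evaluation of the bound, and its minimization for finite label sets, to linear programs of polynomial size (Proposition 4.1).

## 2 Literature Review

Bounds consisting of a source loss, a divergence, and a joint error go back to Ben-David et al. (2010) and Mansour et al. (2009). Later work tightened the divergence by making it depend on the hypothesis (Zhang et al., 2019) or by localizing it (Zhang et al., 2020; Dhouib & Maghsudi, 2022). These divergences are suprema over a hypothesis class. The worst case of the target loss minus the joint error is also such a supremum, by an elementary exchange of maxima. Our contribution is to evaluate it through transport and to solve the associated minimax problem.

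Wasserstein bounds were obtained for feature distributions by Redko et al. (2017) and Shen et al. (2018), and for joint feature–label distributions by Courty et al. (2017). Turrisi et al. (2022) allow a weighted mixture of sources, and Chen & Xia (2026) treat general Lipschitz losses using a concept-shift term. The closest results are the partial transport bounds of Naram et al. (2025) for one source and Naram et al. (2026) for several. We adopt their approach of working with empirical measures before applying a PAC-Bayes inequality. Balsubramani & Freund (2015) solve a related game over the labelings of an unlabeled sample, under error constraints on a finite ensemble.

Several of our tools are classical. Representing a function by the region under its graph underlies minimum-cut methods (Picard, 1976; Ishikawa, 2003), and the duality we need is due to Strassen (1965). We use the preservation of supermodularity under maximization (Topkis, 1978), marginal contributions in convex games (Shapley, 1971), and averaging along the diagonal (Aumann & Shapley, 1974). Merging two fits obtained under opposite test labels also appears in Venn–Abers prediction (Vovk & Petej, 2014). Our passage to the population loss combines online-to-batch conversion (Cesa-Bianchi et al., 2004) with the inequality of Catoni (2007), applied to martingales as in Seldin et al. (2012).

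## 3 Theoretical Results

Section 3.1 fixes the notation and recalls the bound to be improved. Section 3.2 gives the exact bound, Section 3.3 minimizes it, and Section 3.4 treats the population loss.

### 3.1 Problem Setup and Proposed Approach

We pool the $K$ source samples as $(x_i,y_i)$, $i\in[N]=\{1,\dots,N\}$. The target sample is $\tilde{\boldsymbol z}=((\tilde x_j,\tilde y_j))_{j\in[n]}$, and its labels $\tilde{\boldsymbol y}$ are hidden. The label set $\mathcal Y\subset\mathbb R$ is compact, with extreme points $y_-<y_+$. Appendix A explains how to drop compactness. The loss $\ell:\mathcal Y^2\to[0,1]$ is $\zeta$-Lipschitz in each argument.

A hypothesis is $w=g\circ f$. The feature extractor $f$ maps into a subset $\mathcal U$ of a Euclidean space, and $g$ belongs to the class $\mathcal G$ of all $\gamma$-Lipschitz maps $\mathcal U\to\mathcal Y$. This class is closed under pointwise suprema and infima. It is also compact under pointwise convergence, so the extrema over $\mathcal G$ below are attained. Write
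$$u_i=f(x_i),\qquad u_{N+j}=\tilde u_j=f(\tilde x_j),\qquad w_j=w(\tilde x_j),\qquad M=N+n.$$
The empirical target loss is $L_{\tilde{\boldsymbol z}}(w)=\frac1n\sum_j\ell(w_j,\tilde y_j)$. For weights $a\in\mathbb R_+^N$ and $b\in\mathbb R_+^n$, define the source loss and the joint error by
$$S(h)=\sum_{i}a_i\ell(h(u_i),y_i),\qquad \Lambda=\min_{h\in\mathcal G}\Big\{S(h)+\sum_jb_j\ell(h(\tilde u_j),\tilde y_j)\Big\}.\tag{1}$$

**Definition 3.1** (Figalli, 2010; Caffarelli & McCann, 2010). Let $\mu,\nu$ be finite measures with total masses $|\mu|,|\nu|$, and let $0\le\alpha\le\min\{|\mu|,|\nu|\}$. For a cost $c$, the partial Wasserstein distance $\mathbb{PW}_\alpha(\mu,\nu)$ is the infimum of $\int c\,\mathrm d\Pi$ over nonnegative measures $\Pi$ of mass $\alpha$ whose marginals are at most $\mu$ and $\nu$.

We now recall Theorem 3.2 of Naram et al. (2026), which assumes that $\ell$ is a metric. Let $P_k$ be the empirical distribution of $(u_i,y_i)$ in source $k$, and $Q^w$ that of $(\tilde u_j,w_j)$. For $\alpha_k,\beta_k\in(0,1]$, let $p^{(k)},q^{(k)}$ be the marginals of an optimal plan $\Pi^{(k)}$ for $\mathbb{PW}_{\alpha_k}(P_k/\beta_k,Q^w)$ under the cost
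$$\zeta\gamma\|u-u'\|+\ell(y,y').\tag{2}$$
Choose
$$a_i=\frac{p_i^{(k)}}{K\alpha_k}\quad(i\text{ in source }k),\qquad b_j=\sum_k\frac{q^{(k)}_j}{K\alpha_k}.\tag{3}$$
By their equations (11) and (28), their noncomputable term is $L_f=\Lambda-\min_{\mathcal G}S$. Their theorem therefore reads
$$L_{\tilde{\boldsymbol z}}(w)\le S(g)-\min_{\mathcal G}S+\sum_k\frac{\mathbb{PW}_{\alpha_k}(P_k/\beta_k,Q^w)}{K\alpha_k}+\frac12\sum_j\Big|\frac1n-b_j\Big|+\Lambda.\tag{4}$$

We keep $\Lambda$ and replace all the other terms. To do so, we attach a copy of the label axis to each sample and transport mass between these copies.

### 3.2 Bounds on the Empirical Target Loss

For $s\in\mathcal Y$, set
$$\psi_i(s)=-a_i\ell(s,y_i),\qquad \psi_{N+j}(s)=\max_{y\in\mathcal Y}\Big\{\frac1n\ell(w_j,y)-b_j\ell(s,y)\Big\}.\tag{5}$$
If $\ell$ is a metric and $b_j=1/n$, then $\psi_{N+j}(s)=\ell(w_j,s)/n$. Extend each $\psi_v$ affinely across the gaps of $\mathcal Y$, obtaining a Lipschitz function on $[y_-,y_+]$.

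On $\Omega=[M]\times[y_-,y_+]$, let $\mu^+$ and $\mu^-$ be the measures whose Lebesgue densities at $(v,s)$ are the positive and negative parts of $\psi_v'(s)$. Define the cost
$$c_{\mathcal G}\big((v,s),(v',s')\big)=\mathbb 1\{\text{some }h\in\mathcal G\text{ has }h(u_v)>s\text{ and }h(u_{v'})<s'\}.\tag{6}$$
When $\mathcal Y$ is an interval and $s,s'$ are interior points, this cost is $\mathbb 1\{s-s'<\gamma\|u_v-u_{v'}\|\}$. With the cost (6) and $m=\min\{|\mu^+|,|\mu^-|\}$, put
$$\mathsf C(w)=\max_{e\in\{y_-,y_+\}}\sum_{v=1}^M\psi_v(e)+\mathbb{PW}_m(\mu^+,\mu^-).\tag{7}$$
No target label enters (7).

**Theorem 3.2.** *For every dataset, every hypothesis $w$, and all weights $a,b\ge0$, the following hold.*

*(i) For every $\tilde{\boldsymbol y}\in\mathcal Y^n$,*
$$L_{\tilde{\boldsymbol z}}(w)\le\mathsf C(w)+\Lambda.\tag{8}$$

*(ii) Equality holds in (8) for some $\tilde{\boldsymbol y}\in\mathcal Y^n$.*

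*(iii) Suppose that $\ell$ is a metric. If $\pi\in\mathbb R_+^{N\times n}$ has total mass one, row sums at most $a$, and column sums $b$, then*
$$\mathsf C(w)\le\sum_{i,j}\pi_{ij}\big(\zeta\gamma\|u_i-\tilde u_j\|+\ell(y_i,w_j)\big)+\frac12\sum_j\Big|\frac1n-b_j\Big|.\tag{9}$$
*In particular, for the weights (3), the right-hand side of (4) exceeds that of (8) by at least $S(g)-\min_{\mathcal G}S\ge0$.*

The proof is in Appendix A. By (ii), any valid inequality $L_{\tilde{\boldsymbol z}}(w)\le B+\Lambda$ in which $B$ does not use the target labels must have $B\ge\mathsf C(w)$, on every dataset. Thus, no choice of transport cost or discrepancy can improve (8) without changing its noncomputable term. Part (iii) makes the comparison explicit for joint transport costs, including those of the source mixtures considered by Turrisi et al. (2022).

The plans in (4) only pair a source sample with a target sample. The plan in (7) can also pair two source samples, even from different domains, or two target samples. It therefore accounts for the constraints that all samples impose together. Section 5 shows how large the resulting gain can be.

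### 3.3 Minimizing the Bound

We next consider the *absolute-loss setting*:
$$\mathcal Y=[0,1],\qquad\ell(y,y')=|y-y'|,\qquad b_j=1/n.$$
The source weights are arbitrary. This setting includes binary classification, with $w(x)$ read as the probability of predicting 1. For $\sigma\in\mathbb R^n$, define
$$F_\sigma(h)=\frac1n\sum_j\sigma_jh(\tilde u_j)-S(h),\qquad\Phi(\sigma)=\max_{h\in\mathcal G}F_\sigma(h),\qquad\mathsf V=\frac{\Phi(\mathbf 1)+\Phi(-\mathbf 1)}2.\tag{10}$$
For $t\in[-1,1]$, let $h_t$ be any maximizer of $F_{t\mathbf 1}$. It fits the sources while being pushed up or down on the target. For an integer $R\ge1$, let
$$\hat g_R=\frac1{2R}\sum_{r=1}^R\big(h_{r/R}+h_{-r/R}\big)\in\mathcal G.\tag{11}$$

**Theorem 3.3.** *In the absolute-loss setting, the following hold for every dataset, every $f$, and every $a\ge0$.*

*(i) Let $W$ be any predictor chosen without the target labels, possibly randomized and not necessarily Lipschitz. Then $\mathbb E[L_{\tilde{\boldsymbol z}}(W)]\ge\mathsf V+\Lambda$ for at least one of the labelings $\tilde{\boldsymbol y}=\mathbf 0$ and $\tilde{\boldsymbol y}=\mathbf 1$.*

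*(ii) We have $\mathsf C(\hat g_R\circ f)\le\mathsf V+1/(2R)$, and some $g^\star\in\mathcal G$ satisfies $\mathsf C(g^\star\circ f)=\mathsf V$.*

*(iii) Let $A=\sum_ia_i$, $P=\sum_ia_i\delta_{(u_i,y_i)}$, and $\nu_e=\sum_ia_i\delta_{(u_i,e)}+\frac1n\sum_j\delta_{(\tilde u_j,e)}$. Under the cost (2) with $\zeta=1$,*
$$\mathsf V=\frac{1+A}2+\frac12\sum_{e\in\{0,1\}}\ \min_{0\le\alpha\le\min\{2A,1+A\}}\big\{\mathbb{PW}_\alpha(2P,\nu_e)-\alpha\big\}.\tag{12}$$

The proof is in Appendix B. The best possible guarantee is thus determined by two partial transport problems with constant pseudo-labels, whatever the number of sources. It also has an upper estimate that involves features only.

**Corollary 3.4.** *Under the cost $\gamma\|u-u'\|$, for every $0\le\alpha\le\min\{1,A\}$,*
$$L_{\tilde{\boldsymbol z}}(g^\star\circ f)\le\mathbb{PW}_\alpha\Big(\sum_ia_i\delta_{u_i},\ \frac1n\sum_j\delta_{\tilde u_j}\Big)+\frac{1-\alpha}2+\Lambda.$$

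In particular, with the source weights of Naram et al. (2025, Theorem 3.2), $g^\star$ satisfies their feature-based bound with the source loss deleted and the transport and total variation terms halved (see Appendix B).

### 3.4 PAC-Bayes Generalization Bounds

The classifier $g^\star$ depends on the whole target sample, so a direct PAC-Bayes analysis would charge for its complexity. We avoid this by attaining $\mathsf V$ sequentially.

Let $\mathbf 1_J$ be the indicator vector of $J\subseteq[n]$, with $[0]=\emptyset$. In the absolute-loss setting, define
$$g_j^\pm(u)=\pm n\Big(\max_{h\in\mathcal G}\Big\{F_{\pm\mathbf 1_{[j-1]}}(h)\pm\frac{h(u)}n\Big\}-\Phi(\pm\mathbf 1_{[j-1]})\Big),\qquad g_j=\frac{g_j^++g_j^-}2,\qquad\bar g=\frac1n\sum_{j=1}^ng_j.\tag{13}$$
Given $f$, $a$, and $n$, the function $g_j$ uses only the sources and $\tilde x_1,\dots,\tilde x_{j-1}$.

**Theorem 3.5.** *The functions $g_j$ and $\bar g$ belong to $\mathcal G$. For every target sequence and every labeling,*
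$$\frac1n\sum_{j=1}^n|g_j(\tilde u_j)-\tilde y_j|\le\mathsf V+\Lambda.\tag{14}$$

By Theorem 3.3(i), knowing all target inputs in advance would not improve (14) on any sequence. Note that the rule never receives a target label.

From now on, the target pairs are drawn independently from a distribution $Q$, independently of the sources. Write $L_Q(w)=\mathbb E_Q[\ell(w(X),Y)]$, and assume that all parametrizations are jointly measurable. For $\lambda>0$ and $r\in[0,1]$, let
$$\kappa(r)=-\frac n\lambda\log\big(1-(1-e^{-\lambda/n})r\big),\qquad\text{which satisfies}\qquad r\le\min\Big\{\kappa(r)+\frac\lambda{8n},\ \Big(1+\frac\lambda n\Big)\kappa(r)\Big\}.\tag{15}$$

**Theorem 3.6.** *Fix $\lambda>0$, $\delta\in(0,1)$, and a prior $\rho_0$ that may depend on the sources but not on the target sample. Each of the following holds with probability at least $1-\delta$, simultaneously for all posteriors $\rho$.*

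*(i) Let $\rho_0,\rho$ be distributions over hypotheses. For any loss as in Section 3.1, and weights that may depend on the hypothesis and the data,*
$$\kappa\big(\mathbb E_\rho[L_Q(W)]\big)\le\mathbb E_\rho[\mathsf C(W)+\Lambda]+\frac{D_{\rm KL}(\rho\|\rho_0)+\log(1/\delta)}\lambda.\tag{16}$$

*(ii) In the absolute-loss setting, let $\rho_0,\rho$ be distributions over pairs $\theta=(f,a)$ only, and let $\bar w_\theta=\bar g\circ f$ be given by (13). Then*
$$\kappa\big(\mathbb E_\rho[L_Q(\bar w_\theta)]\big)\le\mathbb E_\rho[\mathsf V+\Lambda]+\frac{D_{\rm KL}(\rho\|\rho_0)+\log(1/\delta)}\lambda.\tag{17}$$

Theorem 3.3 of Naram et al. (2026) bounds $\mathbb E_\rho[L_Q(W)]$ by the posterior mean of the right-hand side of (4), plus $\lambda/(8n)$, plus the last term of (16). It follows from (15), (16), and Theorem 3.2(iii).

For fixed $a$, (17) improves both terms of (16): $\mathsf V\le\mathsf C(w)$ for all $w=g\circ f$, and passing to the marginal of $f$ cannot increase the KL divergence. If $f$ and $a$ are chosen from the source data alone, the KL term vanishes. Taking $\lambda=\sqrt{8n\log(1/\delta)}$ then gives
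$$L_Q(\bar g\circ f)\le\mathsf V+\Lambda+\sqrt{\frac{\log(1/\delta)}{2n}},\tag{18}$$
while $\lambda=n$ gives $L_Q(\bar g\circ f)\le2(\mathsf V+\Lambda)+2\log(1/\delta)/n$. These remainders do not depend on the feature dimension, $\gamma$, $K$, or $N$, although $\bar g$ is fitted to the target inputs. The geometry enters only through $\mathsf V$ and $\Lambda$. The order of the remainder in (18) cannot be improved.

**Proposition 3.7.** *Fix $\delta<1/4$. Suppose that some learner satisfies $L_Q(W)\le\mathsf V+\Lambda+\epsilon_n$ with probability at least $1-\delta$ on every problem in the absolute-loss setting. Then $\liminf_n\sqrt n\,\epsilon_n\ge z_{2\delta}/4$, where $z_{2\delta}>0$ is the upper $2\delta$-quantile of the standard normal distribution.*

The results of this subsection are proved in Appendix C.

## 4 Algorithm: Evaluating and Minimizing the Bound

In the absolute-loss setting, $\Phi(\sigma)$ is a linear program in the values $k_v=h(u_v)\in[0,1]$, with constraints $|k_v-k_{v'}|\le\gamma\|u_v-u_{v'}\|$. Every feasible vector extends to the classifier $\min\{1,\min_v(k_v+\gamma\|u-u_v\|)\}$. Hence $\mathsf V$ requires two linear programs, $\hat g_R$ requires $2R$, and an evaluation of $\bar g$ requires at most $4n$. The next result treats arbitrary hypotheses and other losses.

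**Proposition 4.1.**

*(i) In the absolute-loss setting, $\mathsf C(w)$ can be computed exactly with polynomially many evaluations of $\Phi$.*

*(ii) If $\mathcal Y$ is finite, (7) is a discrete partial transport problem with at most $M(|\mathcal Y|-1)$ atoms. Given the costs (6), the minimum of $\max_{\tilde{\boldsymbol y}}\{\mathbb E[L_{\tilde{\boldsymbol z}}(W)]-\Lambda\}$ over all randomized predictions is a linear program of size polynomial in $M|\mathcal Y|$.*

*(iii) If $\mathcal Y$ is an interval, the values of (5) on a uniform grid of mesh $\epsilon$ determine $\mathsf C(w)$ within $\epsilon\zeta(\|a\|_1+\|b\|_1)$, through a partial transport problem with at most $M(y_+-y_-)/\epsilon$ atoms.*

Appendix D contains the proof and explains how to compute the costs.

## 5 Examples

We compare (8) and (4) on two problems with $K=2$, $\gamma=\zeta=1$, and $f$ the identity.

### 5.1 Classification with the Same Weights

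Take $\mathcal Y=\{0,1\}$, the zero-one loss, and $\mathcal U=[0,1]\times\{0,1\}$. The first source is the point $(0,0)$ with label 0, and the second is $(0,1)$ with label 1. The target points are $(1,0)$ and $(1,1)$, with labels 0 and 1.

All source–target distances are at least one. The right-hand side of (4) is therefore at least one for all $g,\alpha_k,\beta_k$. Now let $g$ be the second coordinate and $\alpha_k=\beta_k=1$, so that (3) gives $a=b=(\frac12,\frac12)$ and $\Lambda=0$. Every $h\in\mathcal G$ is constant on each of the two segments, so $\sum_v\psi_v(h(u_v))=0$. By (20) below, the right-hand side of (8) is zero.

### 5.2 Regression with Complementary Sources

In the absolute-loss setting with $\mathcal U=[0,1]$, let the two sources be the labeled points $(0,0)$ and $(1,1)$, and let the target be $(\frac12,\frac12)$. The transport term of (4) equals one for all $g,\alpha_k,\beta_k$. Even the best plan in (9) costs at least $\frac12$.

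Take $a=(1,1)$ and $g(u)=u$, so that $\Lambda=0$. Every $h\in\mathcal G$ satisfies
$$|h(\tfrac12)-\tfrac12|\le\max\{h(0),1-h(1)\}\le S(h).$$
By (20), the right-hand side of (8) is again zero. The two sources determine the target label together, although neither does so alone.

Our optimality statements concern scalar labels, the full Lipschitz class, and the joint error (1). We make no claim about benchmark accuracy.

## A Proof of Theorem 3.2

We use Strassen's theorem in the following form (Villani, 2003, Theorem 1.27). Let $\mu,\nu$ have equal finite positive mass on a Polish space $E$, and let $O\subseteq E^2$ be open and nonempty. Then
$$\inf_{\Pi}\Pi(O)=\sup_{B\text{ closed}}\{\mu(B)-\nu(B')\},\qquad B'=\{\omega':(\omega,\omega')\notin O\text{ for some }\omega\in B\},$$
where the infimum is over couplings of $\mu$ and $\nu$.

**Lemma A.1.** *Let $\mathcal H$ be a family of maps $[M]\to[y_-,y_+]$ that contains the constants $y_-,y_+$ and is closed under pointwise suprema and infima. Let $\psi_1,\dots,\psi_M$ be Lipschitz. Define $\mu^\pm$ and $m$ as in Section 3.2, and the cost $c$ as in (6) with $\mathcal H$ in place of $\mathcal G$. Then*
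$$\sup_{h\in\mathcal H}\sum_v\psi_v(h(v))=\sum_v\psi_v(y_-)+|\mu^+|-m+\mathbb{PW}_m(\mu^+,\mu^-).\tag{19}$$

*Proof.* Put $H_h=\{(v,s):s<h(v)\}$ and $\bar H_h=\{(v,s):s\le h(v)\}$. These sets differ by a null set for $\mu^\pm$, and
$$\sum_v\big(\psi_v(h(v))-\psi_v(y_-)\big)=\mu^+(H_h)-\mu^-(H_h).$$

Let $\Pi$ be an admissible plan of mass $m$. Since $c=1$ on $H_h\times(\Omega\setminus\bar H_h)$,
$$\mu^+(H_h)\le|\mu^+|-m+\Pi(H_h\times\Omega)\le|\mu^+|-m+\mu^-(\bar H_h)+\int c\,\mathrm d\Pi.$$
This proves "$\le$" in (19).

For the converse, assume that $\mu^+$ and $\mu^-$ are not both zero, since otherwise the claim is trivial. Add an isolated point $*$ to $\Omega$, and set
$$\mu=\mu^++(|\mu^-|-m)\delta_*,\qquad\nu=\mu^-+(|\mu^+|-m)\delta_*,\qquad O=\{c=1\}\cup(\Omega\times\{*\}).$$
The two measures have equal mass. The set $O$ is open because $\{c=1\}=\bigcup_hH_h\times(\Omega\setminus\bar H_h)$. At most one of $\mu,\nu$ charges $*$, so every coupling restricts on $\Omega^2$ to an admissible plan of mass $m$. Every coupling also gives mass $|\mu^+|-m$ to $\Omega\times\{*\}$. Strassen's theorem thus yields
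$$|\mu^+|-m+\mathbb{PW}_m(\mu^+,\mu^-)\le\sup_{B\text{ closed}}\{\mu(B)-\nu(B')\}.$$
It remains to bound each $\mu(B)-\nu(B')$ by $\mu^+(H_h)-\mu^-(H_h)$ for some $h\in\mathcal H$.

If $*\in B$, then $B'$ is the whole space. The difference is then nonpositive, and $h\equiv y_-$ suffices. Suppose that $B\subseteq\Omega$. For $s<y_+$, define
$$e_{v,s}=\inf\{h\in\mathcal H:h(v)>s\}\in\mathcal H.$$
Then $e_{v,s}(v)\ge s$, and $c((v,s),(v',s'))=0$ whenever $s'\le e_{v,s}(v')$. Let $h$ be the supremum of the constant $y_-$ and all $e_{v,s}$ with $(v,s)\in B$ and $s<y_+$. The first property gives $B\subseteq\bar H_h$ up to finitely many points. The second gives $H_h\subseteq B'$. Hence $\mu(B)-\nu(B')\le\mu^+(H_h)-\mu^-(H_h)$. ∎

**Parts (i) and (ii).** Apply the lemma to the maps $v\mapsto h(u_v)$, $h\in\mathcal G$. Since $|\mu^+|-|\mu^-|=\sum_v(\psi_v(y_+)-\psi_v(y_-))$, the right-hand side of (19) is $\mathsf C(w)$. Therefore
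$$\begin{aligned}\mathsf C(w)&=\max_{h\in\mathcal G}\sum_v\psi_v(h(u_v))\\&=\max_{h\in\mathcal G}\max_{\tilde{\boldsymbol y}}\Big\{L_{\tilde{\boldsymbol z}}(w)-S(h)-\sum_jb_j\ell(h(\tilde u_j),\tilde y_j)\Big\}=\max_{\tilde{\boldsymbol y}}\{L_{\tilde{\boldsymbol z}}(w)-\Lambda\}.\end{aligned}\tag{20}$$
The second equality uses (5), and the third exchanges the two maxima. This proves (i) and (ii).

**Part (iii).** Since $\ell\le1$, the triangle inequality gives $\psi_{N+j}(s)\le(1/n-b_j)_++b_j\ell(w_j,s)$. For $h\in\mathcal G$, it also gives
$$\ell(w_j,h(\tilde u_j))\le\ell(w_j,y_i)+\ell(y_i,h(u_i))+\zeta\gamma\|u_i-\tilde u_j\|.$$
Multiply by $\pi_{ij}$ and sum over $i,j$. The middle terms contribute at most $S(h)=-\sum_{i\le N}\psi_i(h(u_i))$. Moreover, $\sum_jb_j=1$ implies $\sum_j(1/n-b_j)_+=\frac12\sum_j|1/n-b_j|$. Now (9) follows from the first line of (20). For the comparison with (4), take $\pi_{ij}=\Pi^{(k)}_{ij}/(K\alpha_k)$ for $i$ in source $k$. ∎

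**Noncompact label sets.** Replace $\mathcal Y$ by its closure and extend $\ell$ by continuity. This can only decrease $\Lambda$. Use infima and suprema in (1) and (5). Define $\mathsf C(w)$ as the supremum of (7) over all $y_-<y_+$ in $\mathcal Y$, with $\psi_v$ and the range of the classifiers restricted to $[y_-,y_+]$. Every classifier can be clipped to such an interval without changing its sample values, so (20) holds with suprema. Parts (i) and (iii) follow as before, and (ii) holds up to an arbitrarily small error.

## B Proof of Theorem 3.3 and Corollary 3.4

Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. At each point, $(h\vee h',h\wedge h')$ is a rearrangement of $(h,h')$. Hence $S(h\vee h')+S(h\wedge h')=S(h)+S(h')$. Applying the two-term rearrangement inequality at each target point gives
$$F_\sigma(h)+F_{\sigma'}(h')\le F_{\sigma\vee\sigma'}(h\vee h')+F_{\sigma\wedge\sigma'}(h\wedge h').\tag{21}$$
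Maximizing over $h$ and $h'$ shows that $\Phi$ is supermodular:
$$\Phi(\sigma)+\Phi(\sigma')\le\Phi(\sigma\vee\sigma')+\Phi(\sigma\wedge\sigma').\tag{22}$$

**Lemma B.1.** *Suppose that $\xi^+,\xi^-\in\mathbb R^n$ satisfy, for both signs and all $J\subseteq[n]$,*
$$\Phi(\pm\mathbf 1_J)-\Phi(\mathbf 0)\le\pm\frac1n\sum_{j\in J}\xi_j^\pm.\tag{23}$$
*Then $\xi=(\xi^++\xi^-)/2$ satisfies, for every labeling,*
$$\frac1n\sum_j|\xi_j-\tilde y_j|\le\Phi(\mathbf 0)+\frac1{2n}\sum_j(\xi_j^+-\xi_j^-)+\Lambda.$$

*Proof.* Let $h$ attain $\Lambda$. Put $J=\{j:h(\tilde u_j)>\xi_j\}$ and $\sigma=\mathbf 1_J-\mathbf 1_{J^c}$. Then
$$\begin{aligned}\frac1n\sum_j|h(\tilde u_j)-\xi_j|-S(h)&\le\Phi(\sigma)-\frac1n\sum_j\sigma_j\xi_j\\&\le\Phi(\mathbf 1_J)+\Phi(-\mathbf 1_{J^c})-\Phi(\mathbf 0)-\frac1n\sum_j\sigma_j\xi_j\\&\le\Phi(\mathbf 0)+\frac1n\sum_{j\in J}(\xi_j^+-\xi_j)+\frac1n\sum_{j\notin J}(\xi_j-\xi_j^-).\end{aligned}$$
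The first step is the definition of $\Phi$, the second is (22) with $\sigma'=\mathbf 0$, and the third is (23). Each difference in the last two sums equals $(\xi_j^+-\xi_j^-)/2$. We conclude using $|\xi_j-\tilde y_j|\le|\xi_j-h(\tilde u_j)|+|h(\tilde u_j)-\tilde y_j|$. ∎

**Part (i).** We may clip the predictions to $[0,1]$. Their expected losses under the labelings $\mathbf 0$ and $\mathbf 1$ then sum to one. The corresponding joint errors are $-\Phi(-\mathbf 1)$ and $1-\Phi(\mathbf 1)$. The two values of $\mathbb E[L_{\tilde{\boldsymbol z}}(W)]-\Lambda$ therefore sum to $2\mathsf V$.

**Part (ii).** Set $\xi_j^\pm=R^{-1}\sum_{r=1}^Rh_{\pm r/R}(\tilde u_j)$. We first verify (23). Fix $J$ and $t=r/R$, and let $k$ maximize $F_{t\mathbf 1_J}$. By (21),
$$F_{t\mathbf 1_J}(k)+F_{t\mathbf 1}(h_t)\le F_{t\mathbf 1_J}(k\wedge h_t)+F_{t\mathbf 1}(k\vee h_t).$$
Since $h_t$ maximizes $F_{t\mathbf 1}$, it follows that $k\wedge h_t$ maximizes $F_{t\mathbf 1_J}$. Using this function as a candidate for $\Phi((t-1/R)\mathbf 1_J)$ gives
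$$\Phi(t\mathbf 1_J)-\Phi\big((t-\tfrac1R)\mathbf 1_J\big)\le\frac1{Rn}\sum_{j\in J}(k\wedge h_t)(\tilde u_j)\le\frac1{Rn}\sum_{j\in J}h_t(\tilde u_j).$$
Likewise, if $k$ maximizes $F_{-t\mathbf 1_J}$, then so does $k\vee h_{-t}$, and
$$\Phi(-t\mathbf 1_J)-\Phi\big(-(t-\tfrac1R)\mathbf 1_J\big)\le-\frac1{Rn}\sum_{j\in J}h_{-t}(\tilde u_j).$$
Summing over $r$ proves (23).

Next, put $D(t)=\frac1n\sum_j(h_t-h_{-t})(\tilde u_j)$ and $\chi(t)=\Phi(t\mathbf 1)+\Phi(-t\mathbf 1)$. Using $h_t$ and $h_{-t}$ as candidates gives $\chi(t+1/R)\ge\chi(t)+D(t)/R$. Since $D(0)=0$ and $D(1)\le1$,
$$\frac1n\sum_j(\xi_j^+-\xi_j^-)=\frac1R\sum_{r=1}^RD(r/R)\le\chi(1)-\chi(0)+\frac1R=2\mathsf V-2\Phi(\mathbf 0)+\frac1R.$$
Lemma B.1 and (20) yield $\mathsf C(\hat g_R\circ f)\le\mathsf V+1/(2R)$. By (20), $\mathsf C(g\circ f)$ is continuous in the values $g(\tilde u_j)$, so it attains its minimum on $\mathcal G$. Letting $R\to\infty$ and using part (i) shows that this minimum is $\mathsf V$.

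**Part (iii).** Let $T_e$ be the minimum indexed by $e$ in (12). Put $d_{iv}=\gamma\|u_i-u_v\|$, and let $m_v=a_v$ for $v\le N$ and $m_v=1/n$ otherwise. Then
$$T_0=\min\Big\{\sum_{i,v}\Pi_{iv}(y_i+d_{iv}-1):\ \Pi\ge0,\ \sum_v\Pi_{iv}\le2a_i,\ \sum_i\Pi_{iv}\le m_v\Big\}.$$
Linear programming duality, with multipliers $r_i$ and $1-k_v$, gives
$$1+A+T_0=\max\Big\{\sum_vm_vk_v-2\sum_ia_ir_i:\ r_i\ge0,\ k_v\le1,\ k_v\le y_i+r_i+d_{iv}\Big\}.$$
Each $h\in\mathcal G$ provides the feasible point $k_v=h(u_v)$, $r_i=(h(u_i)-y_i)_+$. Conversely, given a feasible $(k,r)$, the classifier
$$h(u)=\min\Big\{1,\ \min_i\big(y_i+r_i+\gamma\|u-u_i\|\big)\Big\}$$
belongs to $\mathcal G$ and satisfies $h(u_v)\ge k_v$ and $(h(u_i)-y_i)_+\le r_i$. The maximum can thus be restricted to points provided by classifiers. The identity $s-2(s-y)_+=y-|s-y|$ now gives
$$1+A+T_0=\Phi(\mathbf 1)+\sum_ia_iy_i.$$
Replacing $y_i$ by $1-y_i$ and $h$ by $1-h$ gives
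$$1+A+T_1=1+\Phi(-\mathbf 1)+\sum_ia_i(1-y_i).$$
Adding the two identities proves (12). ∎

**Proof of Corollary 3.4.** Let $\pi$ be an admissible plan of mass $\alpha$. The function $h_1-h_{-1}$ is $2\gamma$-Lipschitz and at most one. Hence
$$\frac1n\sum_j(h_1-h_{-1})(\tilde u_j)\le1-\alpha+\sum_{i,j}\pi_{ij}\big((h_1-h_{-1})(u_i)+2\gamma\|u_i-\tilde u_j\|\big).$$
By the triangle inequality through $y_i$, we have $\sum_{i,j}\pi_{ij}(h_1-h_{-1})(u_i)\le S(h_1)+S(h_{-1})$. Therefore $2\mathsf V\le1-\alpha+2\gamma\sum_{i,j}\pi_{ij}\|u_i-\tilde u_j\|$. Minimize over $\pi$ and apply (8) to $g^\star$. ∎

The feature-based bound of Naram et al. (2025, Theorem 3.2) has the form $S(g)+2T+\mathrm{TV}+2L^{\max}$. Here, their optimal plan is normalized to mass one, $a$ is its source marginal, and $T$ is its cost. The term $\mathrm{TV}$ is the total variation distance from its target marginal to the uniform distribution. The term $L^{\max}$ is the minimum over $\mathcal G$ of the largest loss on any source or target sample.

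Scale down every column of this plan whose sum exceeds $1/n$ until it equals $1/n$. The result is admissible in Corollary 3.4, has mass $1-\mathrm{TV}$, and costs at most $T$. Since $\Lambda\le2L^{\max}$, we obtain $L_{\tilde{\boldsymbol z}}(g^\star\circ f)\le T+\mathrm{TV}/2+2L^{\max}$, as stated in Section 3.3.

## C Proofs for Section 3.4

**Proof of Theorem 3.5.** Since $0\le h\le1$, the bracket in (13) lies in $[0,1/n]$ for the upper sign and in $[-1/n,0]$ for the lower sign. As a function of $u$, it is a supremum of $(\gamma/n)$-Lipschitz functions minus a constant. Thus $g_j^\pm\in\mathcal G$, and $g_j,\bar g\in\mathcal G$ by convexity.

Put $\xi_j^\pm=g_j^\pm(\tilde u_j)$. For $j\in J$, apply (22) to $\pm\mathbf 1_{J\cap[j]}$ and $\pm\mathbf 1_{[j-1]}$. This gives
$$\Phi(\pm\mathbf 1_{J\cap[j]})-\Phi(\pm\mathbf 1_{J\cap[j-1]})\le\Phi(\pm\mathbf 1_{[j]})-\Phi(\pm\mathbf 1_{[j-1]})=\pm\frac{\xi_j^\pm}n.$$
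Summing over $j\in J$ proves (23), with equality for $J=[n]$. Hence $\Phi(\mathbf 0)+\frac1{2n}\sum_j(\xi_j^+-\xi_j^-)=\mathsf V$, and Lemma B.1 gives (14). ∎

**Proof of Theorem 3.6.** Let $\eta=\lambda/n$. The function $\kappa$ is increasing and convex. The first inequality in (15) is Hoeffding's lemma for a Bernoulli variable with mean $r$. The second follows from $-\log(1-x)\ge x$ and $1-e^{-\eta}\ge\eta/(1+\eta)$.

We prove (ii) first, conditionally on the sources. For fixed $\theta$, let
$$\ell_j=|g_j(f(\tilde x_j))-\tilde y_j|,\qquad r_j=L_Q(g_j\circ f).$$
These quantities are measurable, because the maxima in (13) are continuous in the features and weights. Since $g_j$ uses only earlier target points, $r_j$ is the conditional mean of $\ell_j$ given the first $j-1$ target pairs. Convexity of the exponential and $\ell_j\in[0,1]$ give
$$\mathbb E\big[e^{-\eta\ell_j}\mid\text{first }j-1\text{ pairs}\big]\le1-(1-e^{-\eta})r_j=e^{-\eta\kappa(r_j)}.$$
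Iterating shows that $Z_\theta=\eta\sum_j(\kappa(r_j)-\ell_j)$ satisfies $\mathbb E[e^{Z_\theta}]\le1$.

By Tonelli's theorem and Markov's inequality, $\mathbb E_{\rho_0}[e^{Z_\theta}]\le1/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives $\mathbb E_\rho[Z_\theta]\le D_{\rm KL}(\rho\|\rho_0)+\log(1/\delta)$ for every $\rho$. Dividing by $\lambda$ and using Jensen's inequality, we obtain
$$\kappa\Big(\mathbb E_\rho\Big[\frac1n\sum_jr_j\Big]\Big)\le\mathbb E_\rho\Big[\frac1n\sum_j\ell_j\Big]+\frac{D_{\rm KL}(\rho\|\rho_0)+\log(1/\delta)}\lambda.\tag{24}$$
Convexity of the absolute loss gives $L_Q(\bar w_\theta)\le\frac1n\sum_jr_j$, and (14) gives $\frac1n\sum_j\ell_j\le\mathsf V+\Lambda$. This proves (17).

For (i), repeat the argument with parameter $w$, $\ell_j=\ell(w(\tilde x_j),\tilde y_j)$, and $r_j=L_Q(w)$. Then insert (8), which holds for all weights simultaneously, into (24). ∎

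**Proof of Proposition 3.7.** Take $\mathcal U=[0,1]$, $\gamma=1$, $f$ the identity, and one source point at 0 with label 0 and weight 1. For $e\in\{0,1\}$, let $Q_e$ be uniform on the labeled points $(0,0)$ and $(1,e)$. The learner's observations have the same law for both values of $e$.

The classifier $h(u)=eu$ shows that $\Lambda=0$. If $\hat q$ is the fraction of target inputs equal to 1, then $\Phi(\mathbf 1)=\hat q$ and $\Phi(-\mathbf 1)=0$, so $\mathsf V=\hat q/2$. Every predictor $W$ satisfies $\max_eL_{Q_e}(W)\ge1/4$.

Consequently, whenever $\hat q<1/2-2\epsilon_n$, the assumed bound fails for at least one $e$. A union bound gives $\Pr(\hat q<1/2-2\epsilon_n)\le2\delta$. The claim follows because $2\sqrt n(\hat q-1/2)$ converges in law to a standard normal variable. ∎

## D Proof of Proposition 4.1

**Part (i).** Write $\sigma^J=\mathbf 1_J-\mathbf 1_{J^c}$. By (20) and $|x|=\max\{x,-x\}$,
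$$\mathsf C(w)=\max_{J\subseteq[n]}\Big\{\Phi(\sigma^J)-\frac1n\sum_j\sigma_j^Jw_j\Big\}.$$
The objective is supermodular in $J$ by (22). A supermodular set function can be maximized with polynomially many evaluations and arithmetic operations (Schrijver, 2000).

**Part (ii).** Write $\mathcal Y=\{s_0<\dots<s_D\}$. The densities of $\mu^\pm$ are constant on each cell $\omega=\{v\}\times(s_{l-1},s_l)$, and the cost is constant on each product of cells. We may therefore replace each cell by an atom of signed mass $\Delta_\omega=\psi_v(s_l)-\psi_v(s_{l-1})$. This proves the first claim.

Consider nonnegative flows on the pairs of cells that have cost zero, with outflow $\mathrm{out}_\omega$ and inflow $\mathrm{in}_\omega$ at $\omega$. For arbitrary real values $\psi_v(s_l)$, we claim that
$$\max_{h\in\mathcal G}\sum_v\psi_v(h(u_v))=\sum_v\psi_v(s_0)+\min_{\text{flows}}\sum_\omega(\Delta_\omega-\mathrm{out}_\omega+\mathrm{in}_\omega)_+.\tag{25}$$
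For any $h$, no flow leaves the set of cells below its graph. The sum of $\Delta_\omega$ over these cells is thus at most the sum of $\Delta_\omega-\mathrm{out}_\omega+\mathrm{in}_\omega$ over them, which proves "$\le$". Conversely, the zero-cost part of an optimal partial plan is a flow for which the last sum in (25) equals $|\mu^+|-m+\mathbb{PW}_m(\mu^+,\mu^-)$. Lemma A.1 then gives equality.

If the $j$th prediction has distribution $\tau_j$, then (20) holds for the expected loss, with $\ell(w_j,y)$ replaced by $\sum_{y'}\tau_j(y')\ell(y',y)$ in (5). The left-hand side of (25) is nondecreasing in each $\psi_v(s)$. We may therefore treat the $\psi_{N+j}(s)$ as variables subject to
$$\psi_{N+j}(s)\ge\frac1n\sum_{y'}\tau_j(y')\ell(y',y)-b_j\ell(s,y)\qquad(s,y\in\mathcal Y).$$
Minimizing the right-hand side of (25) jointly over these variables, the $\tau_j$, and the flow is a linear program of the stated size.

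**Part (iii).** Let the grid contain $y_-$ and $y_+$, and let $\mathcal H$ consist of the grid-valued vectors $k$ with $|k_v-k_{v'}|\le\gamma\|u_v-u_{v'}\|+\epsilon$. Rounding the sample values of any $h\in\mathcal G$ down to the grid gives an element of $\mathcal H$. Conversely, for $k\in\mathcal H$, the classifier $h(u)=\min\{y_+,\min_v(k_v+\gamma\|u-u_v\|)\}$ satisfies $k_v-\epsilon\le h(u_v)\le k_v$.

The Lipschitz constants of the $\psi_v$ sum to at most $\zeta(\|a\|_1+\|b\|_1)$. Hence the maxima of $\sum_v\psi_v$ over $\mathcal G$ and over $\mathcal H$ differ by at most the stated error. Apply Lemma A.1 to $\mathcal H$ and the piecewise affine interpolants of the $\psi_v$, and merge cells as in part (ii). ∎

**Computing the costs.** The cost from $(v,s)$ to $(v',s')$, with $s<y_+$, is zero exactly when $s'\le e_{v,s}(v')$. In part (iii), and in part (ii) when $\mathcal U$ is the set of observed features, $e_{v,s}$ is found as follows.

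Start with the least label above $s$ at $v$, and with $y_-$ elsewhere. While a pairwise constraint is violated, raise the smaller of its two entries to the next label. Each step is forced for every feasible vector that exceeds $s$ at $v$, so the procedure ends at $e_{v,s}$. The number of steps is at most $M$ times the number of labels.

Replacing a larger $\mathcal U$ by the observed features can only decrease $\Lambda$, and (9) remains valid. The bound computed in this way is therefore also no larger than (4).
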